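# CUBE ROOT ITERATION BOUNDS FOR STATE SPACE CONSTRAINED LINEAR OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kapur and Van Slyke reduce a state constrained linear optimal control problem to a sequence of problems without state constraints. We ask how long such a sequence must be. Suppose that the problem is feasible, the controls and the convex cost are bounded, and the constraint function is convex in the state and Lipschitz in state and time. We give a randomized algorithm which reaches accuracy $\varepsilon$, in cost and in maximum violation, in $\varepsilon^{-1/3}$ iterations, up to a factor polynomial in the dimension and in $\log(1/\varepsilon)$. An iteration solves one problem without state constraints or evaluates the constraint function at a batch of polynomially many points. For constraints of order $r$ the exponent is $1/(2r+1)$. No algorithm which learns the constraint from such batches of values and cutting planes has a smaller exponent valid in all dimensions.

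## 1. INTRODUCTION AND SUMMARY

This paper has two halves, an algorithm and a lower bound. Both concern schemes like that of Kapur and Van Slyke [7], which alternate between solving a control problem without state constraints and examining the constraints. Convergence was proved in [7], without a rate, from the compactness of the map from controls to trajectories. We determine the best rate which this compactness allows.

The first half is Sections 2 and 3. Theorem 2.1 concerns a trust region algorithm in function space. Theorem 3.1 applies it to the control problem and gives about $\varepsilon^{-1/(2r+1)}$ iterations for a Lipschitz constraint of order $r$. Every linear system with bounded coefficients is covered by $r=1$. No constraint qualification, strict convexity or assumption on junction times is needed.

The best bounds which we can extract from published methods come from discretizing and following a central path. They are $\varepsilon^{-1/2}$ for $r=1$, and $\varepsilon^{-1/(2r)}$ with barriers whose parameter is the dimension [8, 11]. Box constrained Newton methods [4] give $\varepsilon^{-1}$.

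The gain has a simple source. On $d$ equal intervals, a variation of the trajectory is a piecewise polynomial plus a remainder of size $d^{-r}$. The polynomial part alone would cost $\sqrt d$ iterations, and the remainder alone would cost $d^{-r}/\varepsilon$. We show that one algorithm pays only the *sum* of these costs.

Several ingredients are known. Box shaped trust regions appear in [4], and square root bounds for self-concordant functions in [10, Section 5.2]. The stability of the Hessian of a Gaussian convolution is used in [6], and the convexity of Gaussian averages in the mean and a covariance factor in [3]. To our knowledge the additive bound, and the penalty function which realizes it, are new.

The second half is Sections 4 and 5. Theorem 4.1 shows that the exponent cannot be lowered by any $\delta>0$ once the dimension exceeds a constant depending on $\delta$, $r$ and the batch size exponent. Its examples have a general convex cost, as [7] permits. Theorem 5.1 gives the same conclusion for $r=1$ with no cost at all, in dimension polylogarithmic in $1/\varepsilon$.

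The batch model is Nemirovski's [9]. The lower bounds of [2, 9] use unknown functions of very many variables, whereas our unknown function has few. For problems made of low dimensional pieces, [5] bounds the total number of queries, and the lower bound of [1] concerns at most logarithmically many rounds. Our proof uses pointer chasing [12] and polynomial codes [13]. The new step is Lemma 4.1.

## 2. A TRUST REGION ALGORITHM IN FUNCTION SPACE

Let $\|\cdot\|$ be the essential supremum norm on controls. Let $|\cdot|$ be the Euclidean or operator norm, and put $|\delta|_H^2=\delta^TH\delta$.

Let $S$ be a convex, weakly compact subset of $L_2$ on which $\|u\|\le1$. Let $y(u)$ be a continuous affine map into a Euclidean space, with linear part $Y$. We wish to make a smooth convex function $\Psi\ge0$ small on $y(S)$, with the help of a smooth field of positive definite matrices $H(y)$.

Given $P\ge2$, $\Lambda\ge2$ and $\rho>0$, take
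$$\kappa=10^{-3}P^{-2},\qquad \alpha=\min(1,\kappa/\rho),\qquad \nu\ge16/\alpha^2 .$$
We assume that, at every $y\in y(S)$ with $\Psi(y)\le30\nu$ and for every bounded $v$,
$$H/P\preceq\nabla^2\Psi\preceq H, \tag{1}$$
$$\pm\,\partial_{Yv}H\preceq P\,(|Yv|_H+\rho\|v\|)\,H, \tag{2}$$
$$|\nabla\Psi|\le\Lambda,\qquad H\preceq\Lambda I,\qquad |Yv|\le\Lambda\|v\|. \tag{3}$$

**Step 0:** Start from $u_0\in S$ with $\Psi(y(u_0))\le25\nu$. Set $j=0$.

**Step 1:** Let $y_j=y(u_j)$. Estimate $\Psi_j=\Psi(y_j)$ to within $1/2$, and stop if the estimate is at most $\nu+1/2$. Otherwise find $g_j$ and $H_j$ with
$$|g_j-\nabla\Psi(y_j)|_{H(y_j)^{-1}}\le\kappa^2,\qquad e^{-\kappa}H(y_j)\preceq H_j\preceq e^{\kappa}H(y_j).$$

**Step 2:** For a radius $s$ consider
$$\begin{aligned}&\text{Minimize}&&g_j\cdot\delta+\tfrac12|\delta|_{H_j}^2\\&\text{Subject to}&&\delta=Yv,\quad u_j+v\in S,\quad\|v\|\le s.\end{aligned}\tag{4}$$
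If the solution for $s=\alpha$ has $|\delta|_{H_j}\le\kappa$, accept it and call the step *full*. Otherwise bisect on $s\in(0,\alpha)$ until
$$(1-\tfrac1{4P})\kappa\le|\delta|_{H_j}\le\kappa,$$
and call the step *short*. Denote the result by $s_j,v_j,\delta_j$. Set $u_{j+1}=u_j+v_j$, increase $j$, and return to Step 1.

**Theorem 1:** Assume (1)–(3), and suppose that $\Psi(y(u^*))\le\nu/2$ for some $u^*\in S$. Then the algorithm stops after $O(P^3\sqrt\nu\,\log\Lambda)$ steps, at a point where $\Psi\le\nu+1$. Each step solves (4) $O(\log(P\Lambda))$ times.

**Lemma 1:** Let $u,u+v\in S$, and suppose that $|Yv|_{H(y(u))}$ and $\rho\|v\|$ are at most $a\le1/(20P)$. On any initial piece of the segment from $y(u)$ to $y(u+v)$ on which $\Psi\le30\nu$, any two values of $H$ agree within a factor $e^{3Pa}$.

**Proof:** As long as $|Yv|_H\le2a$, (2) gives $\pm\dot H\preceq3PaH$. Since $e^{3Pa}<2$, the proviso never fails. ∎

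**Proof of Theorem 1:**

*The bisection.* The value of (4) is convex and nonincreasing in $s$, and lies between $-2\Lambda^2s$ and $0$. It is therefore Lipschitz with constant $2\Lambda^2$. The feasible sets are nested, so strong convexity gives $|\delta(s)-\delta(s')|_{H_j}^2\le4\Lambda^2|s-s'|$. This proves the last assertion.

*One step.* Suppose that $\Psi_j\le25\nu$. We shall see that $\Psi$ decreases at every step except possibly the last, so this holds by induction.

Apply Lemma 1 with $a=2\kappa$. Since $g_j\cdot\delta_j\le0$, Taylor's formula gives $\Psi\le\Psi_j+1$ on any initial piece as in the lemma. Hence the lemma covers the whole segment. Thus $H_j$, $H_{j+1}$ and the values of $H$ on the segment agree within a factor $e^{0.01/P}$. Define
$$p_{j+1}=g_j+H_j\delta_j,\qquad h_{j+1}=-p_{j+1}\cdot\delta_j/s_j .$$
By (1), the average Hessian of $\Psi$ on the segment lies between $0.9H_j/P$ and $1.01H_j$. Allowing for the errors in Step 1, we obtain
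$$|g_{j+1}-p_{j+1}|_{H_{j+1}^{-1}}\le(1-\tfrac1{2P})\kappa. \tag{5}$$
Taylor's formula also gives $\Psi_{j+1}-\Psi_j\le-s_jh_{j+1}-\frac13|\delta_j|_{H_j}^2+2\kappa^2|\delta_j|_{H_j}$. Hence
$$\Psi_j-\Psi_{j+1}\ge\begin{cases}s_jh_{j+1}&\text{for a short step,}\\ \alpha h_{j+1}-1&\text{for a full step.}\end{cases}\tag{6}$$

*The slopes $h_j$ almost decrease.* The solution $v_j$ also minimizes the linear function $p_{j+1}\cdot Yv$ under the constraints of (4). If $u_{j+1}+v\in S$, then $s_j(v_j+v)/(s_j+\|v\|)$ satisfies those constraints. Comparing the two points and shifting the index, we get
$$-p_j\cdot Yv\le h_j\|v\|\qquad\text{whenever } j\ge1,\ u_j+v\in S. \tag{7}$$
Take $v=v_j$. Since $h_j\ge0$,
$$s_j(h_j-h_{j+1})\ge(p_{j+1}-p_j)\cdot\delta_j=|\delta_j|_{H_j}^2+(g_j-p_j)\cdot\delta_j .$$
By (5), for $j\ge1$,
$$s_j(h_j-h_{j+1})\ge\begin{cases}\kappa^3&\text{for a short step,}\\-\kappa^2&\text{for a full step.}\end{cases}\tag{8}$$

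*The slopes stay large.* Let $j\ge1$ be an index at which the algorithm does not stop, so that $\nu<\Psi_j\le25\nu+1$. Put
$$\Delta=y(u^*)-y_j,\qquad H=H(y_j),\qquad a=\frac1{20P},\qquad t=\min\Big(\frac\alpha2,\frac a{|\Delta|_H}\Big).$$
By convexity $\Psi\le\Psi_j$ between $y_j$ and $y_j+t\Delta$. Lemma 1 and (1) give $\nabla^2\Psi\succeq H/(2P)$ there. Since $\Psi(y_j+t\Delta)\le\Psi_j-t\nu/2$, it follows that
$$-\nabla\Psi(y_j)\cdot\Delta\ge\frac\nu2+\frac{t|\Delta|_H^2}{4P}.$$
Now (5) and (7) give
$$2h_j\ge\frac\nu2+\frac{t|\Delta|_H^2}{4P}-2\kappa|\Delta|_H .$$
If $t=a/|\Delta|_H$, the middle term is at least $2\kappa|\Delta|_H$. Otherwise $2\kappa|\Delta|_H\le1/\alpha\le\nu/4$. In both cases
$$h_j\ge\nu/8. \tag{9}$$

*The count.* Disregard the last step. By (6) and (9), every other step lowers $\Psi$, and a full step lowers it by at least $\alpha\nu/16$. So there are at most $400/\alpha\le100\sqrt\nu$ full steps.

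Disregard also the first step. By (8) and (9), the full steps together raise $\log h_j$ by at most $3200\kappa^2/(\alpha^2\nu)\le1$. Suppose that $J$ short steps have been made, and put $a_j=s_jh_{j+1}$ for each. By (6), $\sum a_j\le25\nu$, so at least half of them have $a_j\le50\nu/J$. By (8), $h_j/h_{j+1}\ge1+\kappa^3/a_j$. As $h_1\le2\Lambda^2$ and $h_j\ge1$,
$$\frac J2\log\Big(1+\frac{\kappa^3J}{50\nu}\Big)\le\log(2\Lambda^2)+1 .$$
Hence $J=O(P^3\sqrt\nu\,\log\Lambda)$. ∎

## 3. CONTROL PROBLEMS WITH A STATE CONSTRAINT OF ORDER $r$

We turn to the problem
$$\begin{aligned}
&\text{(1a)}&&\text{Minimize}&&C(u)\\
&\text{(1b)}&&\text{Subject to}&&\dot x=A(t)x+B(t)u,\quad x(0)=x^0,\\
&\text{(1c)}&&&&x(1)\in X^1,\quad u(t)\in U(t)\ \text{a.e.},\\
&\text{(1d)}&&&&q(t,y(t))\le0\quad\text{for }0\le t\le1 .
\end{aligned}$$
Here $y=Fx\in\mathbb R^n$ is the constrained part of the state. Several constraints are combined by taking their maximum. Let $S$ be the set of controls satisfying (1b) and (1c). Let $Yv$ be the output produced by the control $v$ from the zero initial state.

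**Assumption A1:** $A$ and $B$ are bounded and measurable. $S$ is convex and weakly compact in $L_2$, and $\|u\|\le1$ on $S$. The cost $C$ is convex and lower semicontinuous, and $0\le C\le1$ on $S$.

**Assumption A2:** For $u\in S$ we have $|y|\le1$ and $|\dot y|\le1$. For bounded $v$ we have $|Yv(t)|\le\|v\|$, and the derivative of $Yv$ of order $r-1$ is Lipschitz with constant $\|v\|$.

**Assumption A3:** $q$ is convex in $y$, and is Lipschitz with constant 1 in each of $t$ and $y$.

**Assumption A4:** Problem (1) is feasible. Its value is denoted by $C^*$.

The constants 1 only fix the units. With $r=1$, A2 follows from A1 after scaling.

An *$\varepsilon$-solution* is a control $u\in S$ with $C(u)\le C^*+\varepsilon$ and $q(t,y(t))\le\varepsilon$ for all $t$. An algorithm knows all the data except $q$. A *query* at $(t,y)$ returns $q(t,y)$ and a subgradient in $y$, that is, a cutting plane. A *pass* is a batch of queries, chosen in the light of the earlier passes.

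A *master problem* is either (1a)–(1c), or the minimization of a convex quadratic tracking cost $\sum_iQ_i(y(t_i))$ subject to (1b), (1c) and
$$|u(t)-\bar u(t)|\le s\ \text{ a.e.},\qquad C(u)\le\bar C .$$
It has no state space constraint. When $C$ is an integral, the last condition is a terminal inequality on one added state. Master problems are assumed to be solved exactly.

**Theorem 1:** For each $r\ge1$ there is a constant $c_r$ with the following property. Under A1–A4, for $0<\varepsilon\le1/2$, the algorithm below finds an $\varepsilon$-solution with probability at least $1-\varepsilon$. The number of passes and master problems is at most
$$\big(n\log(2n/\varepsilon)\big)^{c_r}\;\varepsilon^{-1/(2r+1)} .$$
Each pass has at most $(2n/\varepsilon)^{c_r}$ queries, and only the values of $q$ are used.

### The penalty function

Let $d=\lceil\varepsilon^{-2/(2r+1)}\rceil$. Let $m$ be the least multiple of $d$ with $m\ge\max(rd,4/\varepsilon)$, and put $t_i=i/m$. We identify a trajectory with its samples $y_i=y(t_i)$, $1\le i\le m$.

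Divide the indices into $d$ consecutive groups $G_1,\dots,G_d$ of equal size. On a group, the $\mathbb R^n$-valued polynomials of degree less than $r$ have samples $T_i\omega$ with $\omega\in\mathbb R^{rn}$. Choose the basis so that the average of $T_i^TT_i$ over the group is $I$. Then $|T_i|^2\le m$.

Let $L=c\log(2n/\varepsilon)\ge2$, where $c$ is fixed below, and let $\lambda=1/(rnL)$. We write $a\lesssim b$ when $a\le O((nL)^{O(1)})\,b$, with constants depending only on $r$.

The penalty depends on a scale $\beta$ with $\varepsilon/(12L)\le\beta\le1$. Put $\sigma=\beta/\sqrt n$ and $q_+=\max(q,0)$. With $\gamma$ standard Gaussian in $\mathbb R^n$, let
$$\phi_i(y)=1+\tfrac12|y|^2+\beta^{-1}\,\mathbb E\,q_+(t_i,y+\sigma\gamma).$$
Then $I\preceq\phi_i''\preceq2\sigma^{-2}I$. For a positive definite matrix $\Sigma$ of order $rn$ and $i\in G_k$, define
$$\Sigma_i=\sigma^2I+T_i\Sigma T_i^T,\qquad f_i=\mathbb E\,\phi_i(y_i+z_i),\quad z_i\sim N(0,\Sigma_i),$$
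$$w_i=\frac{(\det\Sigma)^{-\lambda}e^{f_i}}{|G_k|},\qquad \Phi_k(y,\Sigma)=\sum_{i\in G_k}w_i,\qquad H_i=w_i\,(f_i''+f_i'f_i'^T).$$
Primes denote derivatives in $y_i$. Finally let
$$\Psi_k(y)=\min_\Sigma\Phi_k(y,\Sigma),\qquad \Psi=\sum_k\Psi_k .$$
Let $H(y)$ be block diagonal, with the blocks $H_i$ taken at the minimizing matrices $\Sigma$.

Lemma 3 will supply $P\lesssim1$ and $\Lambda=e^{O(L)}$. Take
$$\rho=12L\sqrt n\,d^{-r}/\varepsilon,\qquad \nu=e^8d+16/\alpha^2,$$
with $\kappa$ and $\alpha$ as in Section 2. Then
$$\sqrt\nu\lesssim\sqrt d+d^{-r}/\varepsilon\lesssim\varepsilon^{-1/(2r+1)}. \tag{2}$$
Both $m/\sigma^2$ and $30\nu$ are bounded by polynomials in $n$, $L$ and $1/\varepsilon$. We fix $c$ so large that both are at most $e^L$.

### Algorithm

The following steps test a cost level $\bar C$. They are used inside a bisection on $\bar C\in[0,1]$.

**Step 0:** Let $u$ solve (1a)–(1c). If $C(u)>\bar C$, report failure. Otherwise set $\beta=1$.

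**Step 1:** Divide $\beta$ by $1+1/L$. Starting from $u$, apply the algorithm of Section 2 to $\Psi$ on $\{u\in S: C(u)\le\bar C\}$, and call the result $u$. Repeat this step until $\beta\le\varepsilon/(6L)$.

**Step 2:** Return $u$ if $q(t_i,y_i)\le\varepsilon/2$ for all $i$. Otherwise report failure.

A test is also ended with failure if it exceeds the bounds proved below for $\bar C\ge C^*$.

**Lemma 1:** The minimum defining $\Psi_k$ is attained at a unique $\Sigma$, the function $\Psi_k$ is convex, and $\Psi_k\ge1$. Moreover:

(i) If $\Phi_k\le e^L$, then $|\Sigma|\le e^{2L}$, and $f_i\le3L$ and $q(t_i,y_i)\le3L\beta$ for $i\in G_k$.

(ii) A feasible trajectory has $\Psi\le e^6d$. If $\beta=1$, every $y\in y(S)$ has $\Psi\le e^8d$.

(iii) If $\Psi(y)\le e^L$, then dividing $\beta$ by $1+1/L$ multiplies $\Psi(y)$ by at most $e^3$.

**Proof:** Let $W$ be the average of $e^{f_i}$ over $G_k$. The average of $f_i$ is at least $1+\frac12\operatorname{tr}\Sigma$, so $W\ge\max(1,|\Sigma|)$. Hence
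$$\Phi_k\ge W^{1-1/L}\ge W^{1/2}\ge1 .$$
This proves (i), since $e^{f_i}\le mW$ and, by Jensen's inequality, $q(t_i,y_i)\le\beta f_i$.

Write $\Sigma=M^2$ with $M$ positive definite. Then $z_i$ has the law of $\sigma\gamma+T_iM\chi$, with $\chi$ an independent standard Gaussian vector. So $\log w_i$ is jointly convex in $(y,M)$ and strictly convex in $M$. The same follows for $\Phi_k$. Also $\Phi_k\to\infty$ as $M$ becomes singular or unbounded. This gives the first sentence of the lemma.

For (ii) take $\Sigma=\sigma^2I/m$. Then $(\det\Sigma)^{-\lambda}\le e$ and $\Sigma_i\preceq2\sigma^2I$, so
$$f_i\le\tfrac52+\sqrt3+q_+(t_i,y_i)/\beta .$$
The last term vanishes on a feasible trajectory. When $\beta=1$ it is at most 2, by A2–A4.

For (iii) keep $\Sigma$ fixed. Reducing $\sigma$ reduces Gaussian averages of convex functions. So $f_i$ becomes at most $(1+1/L)f_i\le f_i+3$. ∎

**Lemma 2:** Suppose that $\Phi_k(y,\Sigma)\le e^L$, $i\in G_k$ and $|y_i|\le1$. Let $y_i$ and $\Sigma$ move with velocities $\delta_i$ and $\Sigma^{1/2}\Theta\Sigma^{1/2}$, and put $b_i=|\Sigma_i^{-1/2}\delta_i|+|\Theta|$. Then
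$$\operatorname{tr}(\Sigma_if_i'')\lesssim1,\qquad|\dot w_i|\lesssim b_iw_i,\qquad\pm\dot H_i\lesssim b_iH_i .$$

**Proof:** Let $\varphi\ge0$ be a random variable with $\mathbb E\varphi^2\le e^{O(L)}(\mathbb E\varphi)^2$. Let $\zeta$ be a standard Gaussian vector of dimension at most $rn$, not necessarily independent of $\varphi$. Then
$$\mathbb E\,\varphi|\zeta|^2\lesssim\mathbb E\,\varphi. \tag{3}$$
To see this, split the expectation where $|\zeta|^2$ equals a large multiple of $n+L$, and apply the Cauchy–Schwarz inequality to the tail.

By Lemma 1(i), (3) applies to $\varphi=\phi_i(y_i+z_i)$. By the bounds on $\phi_i''$, it also applies to $\varphi=\operatorname{tr}(X\phi_i''(y_i+z_i))$ for any fixed $X\succeq0$.

Take $\zeta=\Sigma_i^{-1/2}z_i$. Integration by parts gives
$$\operatorname{tr}(\Sigma_if_i'')=\mathbb E\,\phi_i\,(|\zeta|^2-n)\lesssim f_i\lesssim1 .$$

Put $\Theta_i=\Sigma_i^{-1/2}\dot\Sigma_i\Sigma_i^{-1/2}$, so that $|\Theta_i|\le|\Theta|$. The logarithmic derivative of the density of $y_i+z_i$ is
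$$\zeta\cdot\Sigma_i^{-1/2}\delta_i+\tfrac12(\zeta^T\Theta_i\zeta-\operatorname{tr}\Theta_i),$$
which is at most $b_i(n+|\zeta|^2)$ in absolute value. By (3), $|\dot f_i|\lesssim b_i$ and $\pm\dot f_i''\lesssim b_if_i''$. Since $\dot w_i/w_i=\dot f_i-\lambda\operatorname{tr}\Theta$, the second assertion follows.

Finally,
$$\dot f_i'=\mathbb E\,\phi_i''(y_i+z_i)\,\Sigma_i^{1/2}\big(\Sigma_i^{-1/2}\delta_i+\tfrac12\Theta_i\zeta\big).$$
The Cauchy–Schwarz inequality, (3) and the first assertion give $|a\cdot\dot f_i'|\lesssim b_i(a^Tf_i''a)^{1/2}$ for every vector $a$. Differentiating $a^TH_ia=w_i\,(a^Tf_i''a+(a\cdot f_i')^2)$ now gives the third assertion. ∎

**Lemma 3:** $\Psi$ and $H$ are smooth. At points of $y(S)$ where $\Psi\le e^L$, they satisfy (2.1)–(2.3) with $P\lesssim1$ and $\Lambda=e^{O(L)}$.

**Proof:** It suffices to treat one group. Let $\Sigma$ be the minimizer, and parametrize nearby matrices by $\Sigma^{1/2}(I+N)^2\Sigma^{1/2}$ with $N$ symmetric. Then $\Theta=2N$, and we may take $z_i=\sigma\gamma+T_i\Sigma^{1/2}(I+N)\chi$. The second derivative of $\Phi_k$ in the direction $(\delta,N)$ is the positive semidefinite form
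$$Q(\delta,N)=\sum_iw_i\Big\{(\dot w_i/w_i)^2+\mathbb E\,\big|\delta_i+T_i\Sigma^{1/2}N\chi\big|^2_{\phi_i''}+2\lambda\operatorname{tr}N^2\Big\}.$$
It satisfies
$$Q(\delta,0)=|\delta|_H^2,\qquad Q(\delta,N)\ge2\lambda\Psi_k|N|^2,\qquad Q(0,N)\lesssim\Psi_k|N|^2. \tag{4}$$
The first two relations hold everywhere. The third follows from Lemma 2 and (3), because
$$|T_i\Sigma^{1/2}N\chi|_{\phi_i''}^2\le|N|^2|\chi|^2\operatorname{tr}(\Sigma_i\phi_i'').$$

By the implicit function theorem the minimizer depends smoothly on $y$. Its velocity in the direction $\delta$ is the $N$ which minimizes $Q(\delta,N)$, and this minimum equals $\delta^T\nabla^2\Psi_k\delta$. For that $N$, (4) gives
$$Q(\delta,N)\le|\delta|_H^2\le2Q(\delta,N)+2Q(0,N)\lesssim Q(\delta,N).$$
This is (2.1). Since $\Psi_k\ge1$, it also gives
$$|\Theta|\lesssim|\delta|_H. \tag{5}$$

Now let $\delta=Yv$. By A2 and Taylor's formula, on the group
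$$\delta_i=T_i\omega+\xi_i,\qquad|\xi_i|\le d^{-r}\|v\|\le\sigma\rho\|v\| .$$
The derivative of $f_i$ with respect to $\Sigma$ is $\frac12T_i^Tf_i''T_i$. So the minimizer satisfies
$$2\lambda\Psi_k\,\Sigma^{-1}=\sum_iw_i\,T_i^Tf_i''T_i. \tag{6}$$
Consequently
$$2\lambda\Psi_k|\Sigma^{-1/2}\omega|^2=\sum_iw_i|\delta_i-\xi_i|_{f_i''}^2\le2|\delta|_H^2+4\Psi_k\rho^2\|v\|^2 .$$
Also $|\Sigma_i^{-1/2}\delta_i|\le|\Sigma^{-1/2}\omega|+\rho\|v\|$. With (5), these give $b_i\lesssim|\delta|_H+\rho\|v\|$, and Lemma 2 gives (2.2).

Lastly, the blocks of $\nabla\Psi$ are $w_if_i'$. We have $w_i\le e^L$, $|f_i'|\le1+1/\beta$, $f_i''\preceq2\sigma^{-2}I$ and $|Yv|\le\sqrt m\,\|v\|$. These give (2.3). ∎

**Lemma 4:** At a point of $y(S)$ where $\Psi\le e^L$, the estimates needed in Step 1 of Section 2 can be obtained in $\lesssim1$ passes of $e^{O(L)}$ queries. The probability of error can be made less than any fixed power of $e^{-L}$.

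**Proof:** By Lemma 1(i) and (6), the minimizing $M=\Sigma^{1/2}$ lies in a known set
$$e^{-O(L)}I\preceq M\preceq e^{O(L)}I .$$
On this set $\log\Phi_k$ has first and second derivatives of size $e^{O(L)}$. It is strongly convex in $M$ with modulus $e^{-O(L)}$, because of the term $-2\lambda\log\det M$.

Apart from explicit terms, $f_i$ and its first two derivatives are Gaussian averages of $q_+$ times known polynomials, with variances $e^{O(L)}$. By Chebyshev's inequality, one pass of $e^{O(L)}$ random queries estimates all of them, in all groups, with error and failure probability below any prescribed power of $e^{-L}$.

Apply the ellipsoid method [10] to each $\log\Phi_k$, treating the groups simultaneously. If a gradient has error $\eta$, the cut discards no point which improves on the current value by more than $\eta$ times the diameter. So $O(n^4L)$ passes minimize $\log\Phi_k$, and hence locate $M$, to within any fixed power of $e^{-L}$.

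One more pass gives $\Psi$, $\nabla\Psi$ and the blocks of $H$ to such an accuracy. This suffices, because $H_i\succeq w_iI\succeq e^{-O(L)}I$. ∎

**Proof of Theorem 1:** Let $\bar C\ge C^*$, and let $u^*$ be optimal for (1). By Lemma 1(ii), $\Psi(y(u^*))\le\nu/2$ at every scale, and the control from Step 0 has $\Psi\le\nu$.

By Lemma 1(iii) and induction, each execution of Step 1 begins with $\Psi\le e^3(\nu+1)\le25\nu$. By Lemma 3 and Theorem 2.1, it ends with $\Psi\le\nu+1$ after $\lesssim\sqrt\nu$ steps. Since $H$ is block diagonal, (2.4) is a master problem.

Step 1 is executed $O(L^2)$ times. Lemma 1(i) then gives $q(t_i,y_i)\le\varepsilon/2$, so the test succeeds.

Thus failure implies $\bar C<C^*$. Conversely, a returned control has $C(u)\le\bar C$ and violates (1d) by at most $\varepsilon/2+2/m\le\varepsilon$. So $O(\log(1/\varepsilon))$ tests produce an $\varepsilon$-solution. The counts follow from (2) and Lemma 4, and the probability from a union bound. ∎

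## 4. A LOWER BOUND FOR ALL ALGORITHMS

We now allow unlimited computation between passes. The algorithm may therefore keep, drop or combine cuts in any manner, and solve any master problems it likes.

**Theorem 1:** Let $r\ge1$, $c\ge1$ and $\delta>0$. There is an $n$ such that the following holds for all sufficiently small $\varepsilon$. Suppose that a randomized algorithm makes at most $\varepsilon^{-c}$ queries per pass, and finds an $\varepsilon$-solution with probability at least $1/2$ on every problem in dimension $n$ satisfying A1–A4. Then in the worst case it makes at least
$$\varepsilon^{-1/(2r+1)+\delta}$$
passes. This holds already for the system $y^{(r)}=u$, $|u|\le1$, with a convex cost and linear inequalities as state constraints.

The proof encodes a composition of $R$ unknown maps by linear inequalities. In a direct encoding, errors can grow exponentially in $R$. We use about $R^2$ sites in time and make them grow only linearly.

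Let $p,b\ge2$ be integers, and put
$$V=\{0,\dots,b-1\}^p,\qquad N=b^p,\qquad D=pb^2 .$$
Distinct points of $V$ have squared distance between 1 and $D$. For $v,v'\in V$ let
$$\zeta(v,v')=(1,\;v,\;|v|^2,\;v',\;|v'|^2)\in\mathbb R^{2p+3}.$$
For $a,a'\in V$, expanding the squares defines a linear functional $\ell_{a,a'}$ with
$$\ell_{a,a'}(\zeta(v,v'))=|v'-a'|^2-2D|v-a|^2 .$$
We have $|\zeta(v,v')|\le2D$ and $|\ell_{a,a'}|\le4D^2$. For a map $\pi:V\to V$, the function
$$q_\pi(z)=\max_{a\in V}\ \ell_{a,\pi(a)}(z)/(4D^2)$$
is convex, positively homogeneous and Lipschitz with constant 1. It vanishes at 0 and at every $\zeta(v,\pi(v))$.

Let $J\ge1$, and let $w$ be a power of 2 with
$$w\ge4D^2p^{J+1}. \tag{1}$$
Put $R=w^J$ and $K=w^{2J+4}$. A *path* is a sequence $\omega=(v_0,\dots,v_R)$ in $V$.

**Lemma 1:** There are labels $\tau(1),\dots,\tau(K)\in\{1,\dots,R\}$ and points $z(\omega)=(z_0,\dots,z_K)$, one for each path, with the following properties.

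(i) $z_0=\zeta(v_0,v_R)$, and each other $z_i$ is either 0 or $\zeta(v_{\tau(i)-1},v_{\tau(i)})$.

(ii) Let $Z$ be the convex hull of 0 and all the $z(\omega)$. For every $z\in Z$ and every path $\omega^*=(a_0,\dots,a_R)$,
$$\ell_{a_0,a_R}(z_0)\le2DR\,\max_{1\le i\le K}\ \ell_{a_{\tau(i)-1},a_{\tau(i)}}(z_i). \tag{2}$$

**Proof:** Identify $\{0,\dots,b-1\}$ with a subset of the field $\mathbb F_w\subset\mathbb F_{w^2}$. Regard $v\in V$ as the coefficient vector of a polynomial $v(\cdot)$. Two distinct such polynomials agree at fewer than $p$ points.

For $0\le j\le J$ we define a set $I_j$ of sites with labels in $\{1,\dots,w^j\}$, and a subset $I_j(\omega)$ for each path with $w^j$ steps. Let $I_0=\mathbb F_{w^2}\times\mathbb F_{w^2}$, with all labels 1, and let $I_0(\omega)$ be the graph of $v_0(\cdot)$.

List $\mathbb F_w$ as $x_1,\dots,x_w$. Let $I_{j+1}=\mathbb F_w\times\mathbb F_w\times I_j$, and give $(x_l,x,i)$ the label $(l-1)w^j+\tau(i)$. Cut a path with $w^{j+1}$ steps into consecutive pieces $\omega^1,\dots,\omega^w$ of $w^j$ steps, and let
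$$I_{j+1}(\omega)=\bigcup_{l=1}^w\ \{(x_l,v_0(x_l))\}\times I_j(\omega^l).$$
Then $|I_J|=K$ and $|I_J(\omega)|=w^2R$. Define $z(\omega)$ as in (i), with $z_i\ne0$ exactly for $i\in I_J(\omega)$.

For two paths $\omega,\omega^*$ with $w^j$ steps, put $e_t=|v_t-a_t|^2$ and
$$\Gamma_j=\sum_{i\in I_j(\omega)\cap I_j(\omega^*)}\big(e_{\tau(i)}-2De_{\tau(i)-1}\big),\qquad g_j=2D^2p^{j+1}.$$
We claim that always $\Gamma_j\ge-g_j$. We also claim that, if $v_0=a_0$ and $\omega\ne\omega^*$, then
$$\Gamma_j\ge w^2-w(g_0+\dots+g_{j-1})\ge w^2/2. \tag{3}$$
The last inequality holds because $g_0+\dots+g_{j-1}\le g_J\le w/2$.

Equal paths have $\Gamma_j=0$. So it suffices to prove (3), and to prove the first claim when $v_0\ne a_0$.

Let $j=0$. If $v_0=a_0$ there are $w^2$ terms, each equal to $e_1$. If $v_0\ne a_0$ there are fewer than $p$ terms, each at least $-2D^2$.

Now pass from $j$ to $j+1$. If $v_0\ne a_0$, fewer than $p$ pieces contribute, and $\Gamma_{j+1}\ge-pg_j=-g_{j+1}$. If $v_0=a_0$, all $w$ pieces contribute. The first piece on which the paths differ starts from a common point, so it satisfies (3). Each other piece contributes at least $-g_j$. This proves both claims.

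It follows that
$$e_R-2De_0\le(2D/w^2)\,\Gamma_J .$$
Indeed, for equal paths both sides vanish. For different paths with $v_0=a_0$, the left side is at most $D$ and the right side is at least $D$. For $v_0\ne a_0$, the left side is at most $-D$ and the right side is at least $-D$. In other words,
$$\ell_{a_0,a_R}(z_0)\le\frac{2D}{w^2}\sum_{i\in I_J(\omega^*)}\ell_{a_{\tau(i)-1},a_{\tau(i)}}(z_i)$$
at every $z(\omega)$. This inequality is linear in $z$, so it holds on $Z$. The sum has $w^2R$ terms, and (2) follows. ∎

The next lemma is a standard form of the pointer chasing bound [12].

**Lemma 2:** Let $R$ players hold independent, uniformly random maps $\pi_1,\dots,\pi_R:V\to V$. Put $a_0=0$ and $a_t=\pi_t(a_{t-1})$. In each round all players simultaneously publish a message, which depends on their own map and on the earlier rounds. After fewer than $R$ rounds, with $\mu$ bits in all, any guess of $a_R$ from the messages is correct with probability at most
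$$1/N+R\sqrt{(\mu+R\log_2N)/N}.$$

**Proof:** We may fix any random choices in the protocol. Let $\mathcal T_j$ consist of the first $j$ rounds and $a_0,\dots,a_j$. Each item is a function of one map and of earlier items, so the maps are independent given $\mathcal T_j$.

Let $\Delta_j$ be the expected total variation distance from the uniform law of the law of $a_{j+1}$ given $\mathcal T_j$. Then $\Delta_0=0$.

Let $M$ be the message of player $j+1$ in round $j$. The law of $\pi_{j+1}$ given $\mathcal T_j$ is its law given $(\mathcal T_{j-1},M)$. Let $\theta(v)\in[0,1]$ be the distance from uniform of $\pi_{j+1}(v)$ under this law, so that $\Delta_j=\mathbb E\,\theta(a_j)$. Given $\mathcal T_{j-1}$, the point $a_j$ is independent of $M$. Therefore
$$\Delta_j\le\Delta_{j-1}+\frac1N\sum_v\mathbb E\,\theta(v).$$
The values $\pi_{j+1}(v)$ are independent a priori. So their mutual informations with $(\mathcal T_{j-1},M)$ sum to at most $\mu+R\log_2N$. By the inequalities of Pinsker and Jensen, the last term is at most $\sqrt{(\mu+R\log_2N)/N}$.

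The guess is a function of $\mathcal T_{R-1}$, so it is correct with probability at most $1/N+\Delta_{R-1}$. ∎

**Proof of Theorem 1:** Fix $J$, and let $w$ be the largest power of 2 with $w^{(2r+1)(J+3)}\le1/\varepsilon$. Take
$$p=20(2r+1)(J+3)\lceil c+3\rceil,\qquad b=\lceil w^{1/10}\rceil,\qquad n=2p+3 .$$
For small $\varepsilon$, (1) holds and $N\ge\varepsilon^{-c-3}$.

Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$, and let $\psi_r=\max|\psi^{(r)}|$. Put
$$t_i=(i-\tfrac12)/K,\qquad h=1/(2D\psi_rK^r).$$
Let $Z^0$ be the convex hull of the $z(\omega)$ with $v_0=0$. The system is $y^{(r)}=u$, $|u|\le1$, with zero initial state and free terminal state. For random maps as in Lemma 2, define
$$C(u)=\tfrac12\min_{z\in Z^0}\ \max_{1\le i\le K}|y(t_i)-hz_i|,\qquad q(t,y)=\max_{1\le i\le K}\big\{q_{\pi_{\tau(i)}}(y)-|t-t_i|\big\}.$$
The cost does not depend on the maps. Assumptions A1–A3 hold, and $q\le0$ is a system of linear inequalities in $y$.

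Let $z=z(a_0,\dots,a_R)$. The trajectory
$$y(t)=h\sum_{i=1}^K\psi(K(t-t_i))\,z_i$$
is admissible and has cost 0. It satisfies $q_{\pi_{\tau(i)}}(y(t_i))=0$ and $|\dot y|\le1$, and hence $q(t,y(t))\le0$. So A4 holds and $C^*=0$.

Given an $\varepsilon$-solution, choose $z\in Z^0$ attaining the minimum in $C$. This needs no knowledge of the maps. Then $q_{\pi_{\tau(i)}}(hz_i)\le3\varepsilon$ for all $i$. By (2), and since $16D^4\le w^2$,
$$\ell_{0,a_R}(z_0)\le\frac{24D^3R\,\varepsilon}{h}\le3\psi_rw^2RK^r\varepsilon\le\frac{3\psi_r}{w}<\frac14 .$$
Now $z_0$ is an average of points $\zeta(0,v)$, and the left side is the corresponding average of $|v-a_R|^2$. The average of $v$ is a component of $z_0$, and rounding it gives $a_R$.

Let a query return a maximizing row, with ties broken in a fixed order. The query can be answered if each player publishes his own best row, which takes $O(\log N)$ bits. So a pass is one round in Lemma 2, and fewer than $R$ passes use $\mu=O(R^2\varepsilon^{-c}\log N)$ bits.

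As $R\le\varepsilon^{-1/3}$ and $N\ge\varepsilon^{-c-3}$, the probability in Lemma 2 tends to 0 with $\varepsilon$. Hence the number of passes is at least
$$R\ge2^{-J}\varepsilon^{-J/((2r+1)(J+3))} .$$
It remains to take $J$ large. ∎

## 5. MODIFICATIONS AND LIMITATIONS

The cost in Section 4 links the states at different times. This linking can be done by the dynamics instead, if the dimension is allowed to grow slowly.

**Theorem 1:** Let $c\ge1$ and $\delta>0$. For all sufficiently small $\varepsilon$, any algorithm as in Theorem 4.1 needs $\varepsilon^{-1/3+\delta}$ passes on problems with $r=1$, zero cost and dimension $n=(\log(1/\varepsilon))^{O(1)}$, the implied constant depending on $c$ and $\delta$. The system may be taken to be $\dot x=B(t)u$, $|u|\le1$, $y=x$, with linear inequalities as state constraints.

**Proof:** Fix $J$. Take $b=2$ and $p=\lceil(c+3)\log_2(1/\varepsilon)\rceil$, and let $w$ be the least power of 2 satisfying (4.1). Then $w$, $R$ and $K$ are polylogarithmic in $1/\varepsilon$. Let $k$ be the largest integer with $w^{(3J+6)k}\le1/\varepsilon$, so that
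$$w^k\ge\varepsilon^{-1/(3J+6)}/w .$$

Take $R^k$ random maps and a complete $K$-ary tree of height $k$. Assign the whole list of maps to the root. Each internal node divides its list into $R$ equal consecutive parts and gives part $\tau(i)$ to its $i$th child. Thus each leaf has one map.

The state consists of $k$ registers, one for each depth of internal node. Each register lies in the space containing $Z$, so $n=k(K+1)(2p+3)$. The initial state is 0. Put $h=1/(8DnK^k)$.

Visit the nodes in depth first order, parents before children, in time slots of length $1/(2K^k)$. In the slot of an internal node, $B(t)$ is the projection onto its register. At all other times $B(t)=0$. At the end $t_e$ of the slot of node $e$ we require the following.

- If $e$ is internal, its register lies in $hZ$. For the root it lies in $hZ^0$.
- If $e$ is internal and is an $i$th child, component 0 of its register equals component $i$ of its parent's register.
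- If $e$ is a leaf with map $\pi$ and is an $i$th child, then $q_\pi\le0$ at component $i$ of its parent's register.

Let $q_e$ be half the largest violation of these conditions, with distances measured in the maximum norm. It is polyhedral, convex and Lipschitz with constant 1. Put $q(t,x)=\max_e\{q_e(x)-|t-t_e|\}$.

The problem is feasible. Give the root the point $hz(\omega)$, where $\omega$ is the true sequence $a_0,\dots,a_{R^k}$ sampled at the ends of its $R$ parts. Give an internal child the corresponding point for its own list if its parent's component is nonzero, and give it 0 otherwise. By Lemma 4.1(i) all the conditions hold. The diameter of $hZ$ is at most the length of a slot, so the registers can be loaded with $|u|\le1$.

Given an $\varepsilon$-solution, replace each register at its time $t_e$ by a nearest point of $hZ$, or of $hZ^0$ at the root, and divide by $h$. A parent's register is frozen while its descendants are visited. Hence, measured by any of the functionals $\ell_{a,a'}$, the linking and leaf conditions hold with error at most
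$$\eta=(\log(1/\varepsilon))^{O(1)}K^k\varepsilon .$$

To each node attach the functional $\ell_{a,a'}$ given by the true values at the two ends of its list. Evaluate it at the component which the parent holds for that node, or at component 0 for the root. Let $E_l$ be the largest such value at height $l$. Then $E_0\le\eta$, and (4.2) gives $E_l\le2DR\,E_{l-1}+\eta$. Therefore
$$E_k\le(wR)^k\eta\le(\log(1/\varepsilon))^{O(1)}w^{-k}<\tfrac14 .$$

As before, this determines $a_{R^k}$. Each player can again answer a query with $O(\log N)$ bits, and $R^k\le\varepsilon^{-1/3}$. By Lemma 4.2 the number of passes is at least $R^k\ge\varepsilon^{-J/(3J+6)}/R$. Take $J$ large. ∎

In this dimension the factor before $\varepsilon^{-1/3}$ in Theorem 3.1 is still polylogarithmic. So the exponent $1/3$ is sharp even for finding a nearly feasible trajectory.

Three limitations should be noted.

1. The dimension in the lower bounds must depend on $c$. With about $\varepsilon^{-(n+1)}$ queries, a single pass tabulates $q$.
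2. The lower bounds count passes. They bound the number of master problems for schemes which, like that of [7], make a bounded number of passes for each master problem.
3. Theorem 3.1 bounds iterations. We have not tried to reduce the powers of $n$ and $\log(1/\varepsilon)$ or the size of a pass, and we make no claim about practical running time.
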